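\documentclass{scrartcl}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setenumerate{label=\textup{(\roman*)},nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\SN}{\mathcal S_N}
\newcommand{\fY}{\mathfrak Y}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fZ}{\mathfrak Z}
\newcommand{\dW}{d_{\mathrm W}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Convergence Rates in the Central Limit Theorem for Empirical Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
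\maketitle

{\small\noindent\textbf{Abstract.}
We prove a finite-sample version of the functional central limit theorem of Chen, Isik, and Milz for discounted stochastic optimal control. In every compact Lipschitz model, the value function computed from $N$ samples agrees, up to $O(N^{-1}\log N)$, with that of a model having the true transitions and perturbed costs. This order is optimal up to the logarithm, and no uniqueness or linearization hypothesis is needed. Making the cost perturbation Gaussian yields an approximating law with polynomially small Wasserstein error in every dimension. Under a mixing condition, the normalized bounds are uniform in the discount factor $\gamma$. We also determine how fast the Gaussian limit itself is reached. For Lipschitz value functions and quadratic growth, the worst-case rate is exactly $(\log N)^{-\log_2(1/\gamma)}$. Lipschitz closed loops restore a polynomial rate, whose optimal exponent we identify.

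\medskip\noindent\textbf{Key words.} empirical dynamic programming; sample average approximation; Gaussian approximation; Wasserstein distance; algorithmic stability; vanishing discount
\par}

\section{Introduction}

Empirical dynamic programming (DP) solves a stochastic optimal control (SOC) problem with the unknown noise law replaced by the empirical law of $N$ observations. Let $\hat V_N$ be the resulting sample average approximation (SAA) of the discounted value function $V$, and put $Y_N=\sqrt N(\hat V_N-V)$. Chen, Isik, and Milz \cite[Theorem~2.1]{CIM} proved a functional central limit theorem (CLT): $Y_N$ converges in distribution to a Gaussian process $\fG$. They assume that optimal controls have unique outcomes and that an empirical linearization condition holds. They verify the latter for finite models and for certain models with at most three state variables. The theorem gives no error bound, and it keeps the discount factor $\gamma$ fixed.

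Here we ask how accurately the law of $Y_N$ can be described for a given $N$. Let $g(x,u)\ge0$ be the optimality gap of control $u$ in state $x$, and let $B_N$ be the scaled sampling error of the action values at $V$. Write $\A$ and $\hat\A_N$ for the true and empirical transition operators. The DP equations give the identity
\begin{equation}\label{eq:exact}
Y_N=\min_u\big\{\sqrt N g+B_N+\gamma\hat\A_NY_N\big\}.
\end{equation}
Passing to the limit changes this equation in three ways. It replaces $\hat\A_N$ by $\A$, it replaces $B_N$ by a Gaussian process $\fY$, and it replaces the penalty $\sqrt Ng$ by the constraint $g=0$. We show that these steps have very different costs.

The first step always costs $O(N^{-1/2}\log N)$, and the second always costs at most a negative power of $N$. Hence the solution of
\[
\fZ_N=\min_u\big\{\sqrt N g+\fY+\gamma\A\fZ_N\big\}
\]
approximates $Y_N$ in law at a polynomial rate, whatever ties or near ties the model has. The difficulty in the first step is that $\hat\A_N-\A$ acts on a function built from the same sample. Entropy bounds for such functions deteriorate with the dimension. We use stability instead: changing one observation moves the function by only $O(N^{-1/2})$.

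The third step can be extremely costly. In smooth static problems with quadratic growth, its cost is of order $N^{-1/2}$. In a dynamic problem, quadratic growth allows the optimal policy to be only $\frac12$-H\"older. A deviation of size $\delta$ can then grow to $\delta^{2^{-t}}$ in $t$ periods, and the SAA problem exploits this. The resulting rate is $(\log N)^{-\log_2(1/\gamma)}$. For $\gamma=0.9$, the exponent is about $0.15$.

\subsection{Contributions}

\begin{enumerate}
\item Under the standing Lipschitz assumption of \cite{CIM} alone, we give a finite-sample representation of $Y_N$ whose error is optimal up to a logarithm. We deduce Wasserstein bounds for the whole function, and bounds with a dimension-free exponent for point values and the sup norm (Theorem~\ref{thm:main}).
\item We find the worst-case rates of convergence to $\fG$. There is no rate in general, a logarithmic rate under a growth condition, and a polynomial rate if the closed loop is also Lipschitz (Theorems~\ref{thm:rates} and~\ref{thm:lower}).
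\item When the population model mixes, the bounds in (i) are uniform in $\gamma$. They give a CLT along every sequence $\gamma_N\to1$, with no restriction on its speed (Theorem~\ref{thm:vanishing}).
\end{enumerate}

\subsection{Related literature}

\paragraph{Limit theorems for empirical DP.}
The closest work is \cite{CIM}, whose model and assumptions we adopt. Its Theorem~2.7 treats nonunique policies, also without a rate. Other limit theorems cover finite horizons \cite{MS}, inventory models \cite{SC}, and finite models \cite{ZDL}. Static problems are treated in \cite[Chapter~5]{SDR}.

\paragraph{Finite-sample results.}
The size of the sampling error in time-discretized problems is bounded in \cite{JM}. Policy regret is studied in \cite{WBG} by balancing a growth exponent against a H\"older exponent, a balance that reappears in Lemma~\ref{lem:peel}. These papers do not approximate the law of $Y_N$. Quantitative Gaussian approximations are available for Q-learning in finite models \cite{Liu,RSUN}. A different, debiased estimator for finite average-reward models with ties is analyzed in \cite{Lu}.

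\paragraph{Stability.}
Decoupling a value function from its sample is a familiar device in tabular reinforcement learning \cite{AKY}. In our setting one sample drives all states, and we rely on the theory of uniformly stable algorithms \cite{BE,FV,BKZ,NN}.

\paragraph{High-dimensional CLTs.}
Gaussian approximation of a supremum that retains its deterministic drift appears in \cite{CCK}. Our Lemma~\ref{lem:gauss} is the moment-matching argument of \cite{DZ,Koike}; see also \cite{CCKK22}. For a single maximum, rates near $N^{-1/2}$ were recently obtained in \cite{CCKK26,LM}. Those results do not cover a value function, which alternates minima and expectations indefinitely. To smooth it, we use the log-sum-exp DP equation \cite{Rust}.

\subsection{Outline}

Section~\ref{sec:main} states the results for a fixed discount factor, and Section~\ref{sec:vanishing} lets it tend to one. Section~\ref{sec:inventory} treats inventory control. The remaining proofs are in the appendices.

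\section{Gaussian approximation in discounted stochastic optimal control}\label{sec:main}

A controller chooses $u_t\in\U\subset\R^m$ after observing $x_t\in\X\subset\R^n$, in order to minimize
\[
\E\sum_{t\ge0}\gamma^tf(x_t,u_t,\xi_t),\qquad\text{where}\quad x_{t+1}=F(x_t,u_t,\xi_t)\in\X .
\]
Here $\gamma\in(0,1)$, and the $\xi_t$ are i.i.d.\ with law $P$ supported on $\Xi\subset\R^d$. The data $\xi^{(1)},\dots,\xi^{(N)}$ are i.i.d.\ with the same law. We write $\Z=\X\times\U$ and $z=(x,u)$.

\subsection{Model assumptions and the penalized DP equation}

\begin{assumption}[{\cite[Assumption~1]{CIM}}]\label{ass:1}
The sets $\X,\U,\Xi$ are compact, and $f,F$ are continuous. For some $K\in L^2(P)$ and every $\xi$, both $f(\cdot,\xi)$ and $F(\cdot,\xi)$ are $K(\xi)$-Lipschitz on $\Z$.
\end{assumption}

For a function $h$, let $\|h\|$ be its sup norm, $[h]_a$ its $a$-H\"older seminorm, and $\osc h=\sup h-\inf h$. For random elements of a normed space, the Wasserstein distance $\dW(X,X')$ is the supremum of $|\E\Upsilon(X)-\E\Upsilon(X')|$ over $1$-Lipschitz $\Upsilon$. Define
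\[
\bar f(z)=\E f(z,\xi),\qquad \A W(z)=\E W(F(z,\xi)),\qquad \hat\A_NW(z)=\frac1N\sum_{i=1}^NW(F(z,\xi^{(i)})).
\]
For $c\in C(\Z)$, let $\J(c)\in C(\X)$ be the unique fixed point of the $\gamma$-contraction $W\mapsto\min_u\{c+\gamma\A W\}$. Then $V=\J(\bar f)$. The SAA value function $\hat V_N$ is defined in the same way, with $\bar f$ and $\A$ replaced by their sample averages. Put
\[
g=\bar f+\gamma\A V-V,\qquad \phi(z,\xi)=f(z,\xi)+\gamma V(F(z,\xi))-\bar f(z)-\gamma\A V(z),
\]
and $B_N=N^{-1/2}\sum_i\phi(\cdot,\xi^{(i)})$. Subtracting $V$ from the SAA equation gives \eqref{eq:exact}. Let $\fY$ be the centered Gaussian element of $C(\Z)$ with covariance $\E\phi(z,\xi)\phi(z',\xi)$; it exists by Lemma~\ref{lem:chain}. The \emph{penalized solution map} and the approximating process are
\[
\SN(h)=\J(\sqrt Ng+h),\qquad \fZ_N=\SN(\fY).
\]
Since $\min_ug(x,u)=0$ for all $x$, we have $\SN(0)=0$.

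Our constants depend on $\gamma$ through a single parameter. For a Borel stationary randomized policy $\sigma$, let $\A_\sigma h(x)=\int\A h(x,u)\,\sigma(\mathrm du\mid x)$ and $\mathcal R_\sigma=(I-\gamma\A_\sigma)^{-1}$. Fix $\tau\ge1$ such that
\begin{equation}\label{eq:tau}
\osc(\mathcal R_\sigma h)\le\tau\|h\|\quad\text{for all $\sigma$ and all bounded Borel $h\colon\X\to\R$.}
\end{equation}
This is no restriction, because $\tau=2/(1-\gamma)$ always works. A constant is called \emph{structural} if it depends only on $n$, $m$, and upper bounds for $\operatorname{diam}\Z$, $\|f\|$, $\E K^2$, and $\tau$.

\subsection{Finite-sample functional CLT}\label{sec:finite}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:1}, there are structural constants $C$ and $c_0>0$, with $c_0$ independent of $n$ and $m$, such that the following hold for all $N\ge2$.
\begin{enumerate}
\item For each $t\ge1$, with probability at least $1-e^{-t}$,
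\[
(1-\gamma)\|Y_N-\SN(B_N)\|\le C\,\frac{t+\log N}{\sqrt N}.
\]
In particular, $(1-\gamma)\E\|Y_N-\SN(B_N)\|\le CN^{-1/2}\log N$.
\item In $C(\X)$ and $C(\Z)$, respectively,
\[
(1-\gamma)\dW(Y_N,\fZ_N)\le\dW(B_N,\fY)+C\frac{\log N}{\sqrt N},\qquad \dW(B_N,\fY)\le CN^{-c_0/(n+m)}.
\]
\item If $\Gamma(W)=\sup_{(x,\theta)\in\mathcal E}\theta W(x)$ for a nonempty set $\mathcal E\subset\X\times[-1,1]$, then
\[
(1-\gamma)\dW\big(\Gamma(Y_N),\Gamma(\fZ_N)\big)\le C\Big(\frac{\log^3N}{N}\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

Since $V+N^{-1/2}\SN(B_N)=\J(\bar f+N^{-1/2}B_N)$, part~(i) says that sampling the transitions is equivalent to perturbing the costs, up to $O(N^{-1}\log N)$. Part~(ii) says that the dynamic problem is then no harder than the static one. Part~(iii) covers the optimal value $W(x_0)$, the sup norm, and weighted sup norms.

The next result shows that the power of $N$ in (i) is optimal and that the exponent in (ii) must decay like the reciprocal of the dimension.

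\begin{proposition}\label{prop:sharp}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item There is a model with $(1-\gamma)\E[Y_N(x)-\SN(B_N)(x)]=\gamma N^{-1/2}$ for all $x$ and $N$.
\item For all $n$ and $N$ there is a model with $m=1$, $\operatorname{diam}\Z\le1$, $\|f\|\le1$, and $K=2$ for which $(1-\gamma)\dW(Y_N,\fZ_N)\ge c_nN^{-1/n}$, where $c_n>0$ depends only on $n$.
\end{enumerate}
\end{proposition}

\subsection{Rates under uniqueness of optimal outcomes}\label{sec:rates}

Let $\U^\star(x)=\{u:g(x,u)=0\}$.

\begin{assumption}[{\cite[Assumption~2]{CIM}}]\label{ass:2}
For some continuous $f^\star$ and $F^\star$, we have $f(x,u,\xi)=f^\star(x,\xi)$ and $F(x,u,\xi)=F^\star(x,\xi)$ whenever $u\in\U^\star(x)$.
\end{assumption}

Let $\mathbb S$ be the closed subspace of those $h\in C(\Z)$ that take a single value $h^\star(x)$ on each set $\{x\}\times\U^\star(x)$. The function $h^\star$ is continuous because $\{g=0\}$ is compact. Under Assumption~\ref{ass:2}, $\phi(\cdot,\xi)$ and $B_N$ lie in $\mathbb S$, and so does the weak limit $\fY$. Define
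\[
\cL W(x)=\E W(F^\star(x,\xi)),\qquad \mathcal R=(I-\gamma\cL)^{-1},\qquad G_N=\mathcal RB_N^\star,\qquad \fG=\mathcal R\fY^\star .
\]
Thus $G_N$ is a normalized i.i.d.\ sum, and $\fG$ is the limit in \cite[Theorem~2.1]{CIM}. We measure the speed of the CLT by
\[
\rho_N=\E\|Y_N-G_N\|+\sup_{x\in\X}\dW\big(Y_N(x),\fG(x)\big).
\]
The following quantitative form of Assumption~\ref{ass:2} still allows redundant controls. The case $p=2$ is quadratic growth.

\begin{assumption}[Growth of order $p\ge1$]\label{ass:3}
For some $K_0\in L^2(P)$ and all $z,\xi$,
\[
|f(z,\xi)-f^\star(x,\xi)|+|F(z,\xi)-F^\star(x,\xi)|\le K_0(\xi)\,g(z)^{1/p}.
\]
\end{assumption}

In this subsection, implied constants may depend on the model.

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Then, uniformly in $x$,
\begin{equation}\label{eq:bias}
\dW\big(Y_N(x),\fG(x)\big)=-\E Y_N(x)+O(N^{-1/2}\log N),
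\end{equation}
and in $C(\X)$,
\begin{equation}\label{eq:functional}
\dW(Y_N,\fG)\le\rho_N+(1-\gamma)^{-1}\dW(B_N,\fY).
\end{equation}
Moreover, the following hold for $a\in(0,1]$.
\begin{enumerate}
\item $\rho_N\to0$.
\item If Assumption~\ref{ass:3} holds, $[V]_a<\infty$, and $a<p$, then
\[
\rho_N=O\big((\log N)^{-\kappa}\big),\qquad \kappa=\frac{\log(1/\gamma)}{\log(p/a)}.
\]
\item Let Assumption~\ref{ass:3} hold, and let $f^\star(\cdot,\xi)$ and $F^\star(\cdot,\xi)$ be Lipschitz with square integrable constants, that of $F^\star$ being $K_\star(\xi)$. If $\gamma\E K_\star^a<1$, then
\[
\rho_N=O\big(N^{-s/(2-2s)}\log N\big),\qquad s=\min\{a/p,1/2\}.
\]
If $\gamma\E K_\star^a=1$, the same bound holds with $N^{o(1)}$ in place of $\log N$.
\end{enumerate}
\end{theorem}

By \eqref{eq:bias}, the distance to the normal limit is essentially the scaled bias, in every model. Part~(i) and \eqref{eq:functional} recover the CLT of \cite{CIM} without its linearization hypothesis. Part~(ii) applies to every model satisfying Assumption~\ref{ass:3}, since $V$ is always H\"older continuous. For $a=1$ and $p=2$, part~(iii) gives the rate $N^{-1/2}\log N$. All three regimes occur.

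\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$, $a\in(0,1]$, and $p\ge1$ with $p>a$. Each of the following holds for some model that satisfies Assumption~\ref{ass:1} and has a unique optimal policy. In each case $x_0$ is a state with $\operatorname{Var}\fG(x_0)>0$, $c_1$ is a positive constant, and $N$ is large.
\begin{enumerate}
\item $-\E Y_N(x_0)\ge\varepsilon_N$, for a prescribed positive sequence $\varepsilon_N\to0$.
\item The hypotheses of Theorem~\ref{thm:rates}\textup{(ii)} hold, and $-\E Y_N(x_0)\ge c_1(\log N)^{-\kappa}$.
\item Provided $p\ge2a$, the hypotheses of Theorem~\ref{thm:rates}\textup{(iii)} hold with $\gamma\E K_\star^a=1$, and $-\E Y_N(x_0)\ge c_1N^{-s/(2-2s)}$.
\end{enumerate}
\end{theorem}

Since $\fG$ is centered, these are also lower bounds for $\rho_N$ and $\dW(Y_N,\fG)$. In particular, the rate in Theorem~\ref{thm:rates}(ii) is exact for all $\gamma$, $a$, and $p$. In the same models, $\fZ_N$ approximates $Y_N$ at a polynomial rate.

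\section{Discount factors tending to one}\label{sec:vanishing}

\begin{assumption}[Uniform mixing]\label{ass:4}
For some integer $t_0\ge1$, we have $\osc(\A_\sigma^{t_0}h)\le\frac12\osc h$ for all stationary randomized policies $\sigma$ and bounded Borel $h$.
\end{assumption}

This holds, for example, if the laws of $F(z,\xi)$, $z\in\Z$, all dominate one nonzero measure. Nothing is assumed about the empirical kernels, which have finite support and need not mix. Summing the series for $\mathcal R_\sigma$ shows that \eqref{eq:tau} holds with $\tau=4t_0$. Hence the constants in Theorem~\ref{thm:main} do not depend on $\gamma$. We now indicate the discount factor by a subscript where needed.

\begin{theorem}\label{thm:vanishing}
Under Assumptions~\ref{ass:1} and~\ref{ass:4}, $V_\gamma-V_\gamma(x_0)$ converges in $C(\X)$ to a function $v$ as $\gamma\uparrow1$, for each $x_0\in\X$. Suppose that Assumption~\ref{ass:2} holds with $\U^\star(x)=\operatorname{argmin}_u\{\bar f+\A v\}(x,u)$, and let $\mu$ be the invariant law of the corresponding operator $\cL$. Then, for every sequence $\gamma_N\to1$ in $(0,1)$,
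\[
(1-\gamma_N)\sqrt N\,(\hat V_{N,\gamma_N}-V_{\gamma_N})
\]
converges in distribution in $C(\X)$ to a constant function. Its value is centered normal with variance
\[
\operatorname{Var}_{\xi\sim P}\int\big[f^\star(x,\xi)+v(F^\star(x,\xi))\big]\,\mu(\mathrm dx).
\]
\end{theorem}

A link between the normalized DP variance and average-cost control was suggested in \cite[Section~3.2]{CIM}. The theorem establishes one, jointly in $N$ and $\gamma$.

\section{Application to inventory control}\label{sec:inventory}

Consider the model of \cite[Section~4]{CIM}. The demand $\xi$ has a density on $[0,\overline D]$ and a distribution function $H$ that is strictly increasing there. Take $\X=[\underline x,\overline x]\supset[-\overline D,\overline D]$ and $\U=[0,\overline x]$. With $y=\max\{x,u\}$,
\[
F=y-\xi,\qquad f=c_o(y-x)+c_b[\xi-y]_++c_h[y-\xi]_+,
\]
where $c_b>c_o\ge0$, $c_h\ge0$, and $c_o+c_h>0$. By \cite[Lemma~4.1]{CIM}, the unique optimal post-order level is $y^\star=\max\{x,x^\star\}$ for a base-stock level $x^\star\in(0,\overline D)$. Assumptions~\ref{ass:1} and~\ref{ass:2} hold.

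\begin{proposition}
If the demand density is bounded away from zero near $x^\star$, then $\dW(Y_N,\fG)=O(N^{-1/2}\log N)$ in $C(\X)$.
\end{proposition}

\begin{proof}
We have $(\bar f+\gamma\A V)(z)=\Psi(y)-c_ox$, where
\[
\Psi(y)=c_oy+\E\big[c_b[\xi-y]_++c_h[y-\xi]_++\gamma V(y-\xi)\big].
\]
Value iteration preserves convexity, so $V$ and $\Psi$ are convex. The backlog and holding terms have derivative $(c_b+c_h)H(y)-c_b$, so $\Psi$ is strongly convex near its minimizer $x^\star$. Thus, for some $c_1>0$, we have $|\Psi'(t)|\ge c_1|t-x^\star|$ for almost every $t\in[0,\overline x]$. Since $y^\star$ lies between $x^\star$ and $y$,
\[
g(z)=\Psi(y)-\Psi(y^\star)\ge\tfrac{c_1}2|y-y^\star|^2 .
\]
Hence Assumption~\ref{ass:3} holds with $p=2$. Theorem~\ref{thm:rates}(iii) applies with $a=1$ and $K_\star=1$, and gives $\rho_N=O(N^{-1/2}\log N)$.

Next, $V=\mathcal R\bar f^\star$ is Lipschitz, so $\partial_t\phi(z,t)$ is uniformly bounded. The linear map $\omega\mapsto-\int_0^{\overline D}\omega(t)\,\partial_t\phi(\cdot,t)\,\mathrm dt$ is therefore bounded from $L^1$ to $C(\Z)$; continuity in $z$ follows by approximating $\omega$ with smooth functions. It sends $\sqrt N(\hat H_N-H)$ to $B_N$, where $\hat H_N$ is the empirical distribution function. For a Brownian bridge $\mathbb B$, it sends $\mathbb B\circ H$ to a copy of $\fY$. By \cite{KMT}, there is a coupling with
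\[
\E\big\|\sqrt N(\hat H_N-H)-\mathbb B\circ H\big\|=O(N^{-1/2}\log N).
\]
So $\dW(B_N,\fY)$ has the same order, and \eqref{eq:functional} completes the proof.
\end{proof}

\section{Discussion}

Resampled transitions contribute little to the error of the CLT for empirical DP, whatever the dimension. Slow convergence of optimal values to the normal limit comes from nearly optimal controls, and keeping the penalty $\sqrt Ng$ restores a polynomial rate.

Some of our bounds are not known to be sharp. We do not know whether the logarithm in Theorem~\ref{thm:main}(i) is needed, and we have not optimized $c_0$. The exponent $1/4$ in part~(iii) may be improvable, as it is for a single maximum \cite{CCKK26,LM}. Finally, $\fZ_N$ involves the unknown gap $g$ on the scale $N^{-1/2}$, so it does not by itself yield confidence bands.

\appendix

\section{Proofs for Section~\ref{sec:finite}}

In this appendix, $C$ denotes a structural constant that may change from line to line, and $D\ge1$ bounds $\operatorname{diam}\Z$. For $\varepsilon\le D$, the set $\Z$ has an $\varepsilon$-net with at most $(3D/\varepsilon)^{n+m}$ points.

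\subsection{Preliminary estimates}

If $T$ is a $\gamma$-contraction with fixed point $w$, then
\begin{equation}\label{eq:residual}
(1-\gamma)\|W-w\|\le\|TW-W\|.
\end{equation}
For $q,q'\in C(\Z)$, there is a stationary randomized policy $\sigma$ such that
\begin{equation}\label{eq:select}
\min_uq(x,u)-\min_uq'(x,u)=\int(q-q')(x,u)\,\sigma(\mathrm du\mid x).
\end{equation}
Indeed, the left side lies between the values of $q-q'$ at Borel minimizers of $q$ and of $q'$, and we mix these two minimizers. It follows that $\J(c)-\J(c')=\mathcal R_\sigma\int(c-c')\,\mathrm d\sigma$ for some $\sigma$. Hence
\begin{equation}\label{eq:lip}
(1-\gamma)\|\J(c)-\J(c')\|\le\|c-c'\|,\qquad \osc\big(\J(c)-\J(c')\big)\le\tau\|c-c'\|.
\end{equation}

The next lemma is a version of \cite[Lemma~A.1]{CIM} that is uniform in $\gamma$. The iteration in its proof is the one studied in \cite{EDSM}.

\begin{lemma}\label{lem:holder}
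For each $a\in(0,1]$ there are $a'\in(0,a]$ and $C$, depending only on $a$, $\tau$, $D$, and $\E K$, such that $[\J(c)]_{a'}\le C[c]_a$ for all $c$.
\end{lemma}

\begin{proof}
After scaling and adding a constant, we may assume $[c]_a\le1$ and $\|c\|\le D$. Put $w=\J(c)$, $\lambda=1-1/(2\tau)$, and $\bar K=\max\{1,\E K\}$. Choose $b\in(0,a]$ with $\lambda\bar K^b\le1-1/(4\tau)$. Jensen's inequality gives $[\A W]_b\le\bar K^b[W]_b$.

Let $W_0=0$, and let $W_{k+1}$ be the fixed point of
\[
W\mapsto\min_u\{c+(1-\lambda)\gamma\A W_k+\lambda\gamma\A W\}.
\]
Iterating this contraction from zero gives $[W_{k+1}]_b\le4\tau(D+\bar K[W_k]_b)$. Hence $[W_k]_b\le L^k$ with $L=4\tau(D+\bar K)$.

By \eqref{eq:select}, the errors $e_k=W_k-w$ satisfy $e_{k+1}=\mathcal Me_k$, where
\[
\mathcal M=(1-\lambda)(I-\lambda\gamma\A_\sigma)^{-1}\gamma\A_\sigma
\]
for some $\sigma$ depending on $k$. This operator has norm at most one and maps constants to constants. It also satisfies $\mathcal Me=(1-\lambda)\mathcal R_\sigma\gamma\A_\sigma(e-\mathcal Me)$, so $\osc(\mathcal Me)\le\|e\|$ by \eqref{eq:tau}. Centering $e$ gives $\osc(\mathcal Me)\le\frac12\osc e$. Therefore, with $\delta=|x-x'|$,
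\[
|w(x)-w(x')|\le L^k\delta^b+2^{-k}\tau D\qquad\text{for all }k\ge0.
\]
For $\delta\le1$, take $k=\lfloor b\log(1/\delta)/\log(2L)\rfloor$. This gives the claim with $a'=b\log2/\log(2L)$. For $\delta>1$, use $\osc w\le\tau D$.
\end{proof}

Let $\varphi_1,\dots,\varphi_L$ be centered functions with $|\varphi_l|\le M\in L^2(P)$. Symmetrization and Hoeffding's inequality, applied conditionally on the sample, give
\begin{equation}\label{eq:max}
\E\max_{l\le L}\Big|N^{-1/2}\sum_i\varphi_l(\xi^{(i)})\Big|^2\le C\log(2L)\,\E M^2 .
\end{equation}
The same bound holds for a centered Gaussian vector with the same covariance.

\begin{lemma}\label{lem:chain}
Let $\varphi(z,\xi)$ be centered, with $\|\varphi(\cdot,\xi)\|+[\varphi(\cdot,\xi)]_a\le M(\xi)$ and $M\in L^2(P)$. Let $H$ be either $N^{-1/2}\sum_i\varphi(\cdot,\xi^{(i)})$ or a centered Gaussian process with the same covariance. Then $H$ has a version with $\E(\|H\|+[H]_{a/2})^2\le C\,\E M^2$, where $C$ depends only on $a$, $D$, and $n+m$.
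\end{lemma}

\begin{proof}
Let $\Z_j$ be a $D2^{-j}$-net. Let $m_j$ be the largest increment of $H$ between points of $\Z_j\cup\Z_{j+1}$ at distance at most $3D2^{-j}$. By \eqref{eq:max}, $\E m_j^2\le C(j+1)4^{-ja}\E M^2$. Chaining gives $[H]_{a/2}\le C\sum_j2^{ja/2}m_j$; in the Gaussian case we apply this on $\bigcup_j\Z_j$ and extend by continuity. The series converges in $L^2$. Finally, $\|H\|\le|H(z_0)|+D[H]_{a/2}$ for any fixed $z_0$.
\end{proof}

By \eqref{eq:lip} and Lemma~\ref{lem:holder}, $\osc V+[V]_\alpha\le C$ for a structural $\alpha\in(0,1]$ that does not depend on $n,m$. Consequently,
\[
\|g\|+[g]_\alpha+\|\phi\|\le C,\qquad[\phi(\cdot,\xi)]_\alpha\le C(1+K(\xi)).
\]
Write $\|h\|_*=\|h\|+[h]_{\alpha/2}$. The two lemmas give a structural $\eta\in(0,\alpha/2]$ with
\begin{equation}\label{eq:regular}
\E\|B_N\|_*^2+\E\|\fY\|_*^2\le C,\qquad[\SN(h)]_\eta\le C(\sqrt N+\|h\|_*).
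\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

We use the following inequality from \cite{NN}. Let $X_1,\dots,X_N$ be independent, and let $h_1,\dots,h_N$ be functions of them such that
\[
\E[h_i\mid X_j,\ j\ne i]=0,\qquad|\E[h_i\mid X_i]|\le M .
\]
Suppose that changing one $X_j$ with $j\ne i$ changes $h_i$ by at most $\delta$. Then, with a universal constant $C$,
\begin{equation}\label{eq:stable}
\Big\|\sum_ih_i\Big\|_{L^r}\le C\big(rN\delta+M\sqrt{rN}\big),\qquad r\ge2 .
\end{equation}
The earlier result \cite[Theorem~4]{BKZ} has an extra factor $\log N$ in the first term. Using it instead would cost one more logarithm in part~(i) and would change no exponent in this paper.

For a sample $\boldsymbol\xi\in\Xi^N$, write $W_{\boldsymbol\xi}=\SN(B_N)$ and $\Delta=(\hat\A_N-\A)W_{\boldsymbol\xi}$. Applying \eqref{eq:residual} to the contraction in \eqref{eq:exact} gives
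\[
(1-\gamma)\|Y_N-W_{\boldsymbol\xi}\|\le\|\Delta\|.
\]

\emph{Step 1: a fixed $z$.} Put $\ell(\boldsymbol\xi,\xi)=W_{\boldsymbol\xi}(F(z,\xi))-\A W_{\boldsymbol\xi}(z)$, so that $\Delta(z)=N^{-1}\sum_i\ell(\boldsymbol\xi,\xi^{(i)})$. For fixed $\boldsymbol\xi$, the function $\ell(\boldsymbol\xi,\cdot)$ has $P$-mean zero. By \eqref{eq:lip} and $\SN(0)=0$, it is bounded by $\tau\|B_N\|$. Changing one entry of $\boldsymbol\xi$ changes $B_N$ by at most $2\|\phi\|N^{-1/2}$. By \eqref{eq:lip} again, it changes $\ell(\boldsymbol\xi,\xi)$ by at most $\delta=2\tau\|\phi\|N^{-1/2}$.

Let $\boldsymbol\xi^{i,y}$ be the sample with its $i$th entry replaced by $y$, and set
\[
h_i=\int\ell(\boldsymbol\xi^{i,y},\xi^{(i)})\,P(\mathrm dy).
\]
These functions satisfy the hypotheses of \eqref{eq:stable} with this $\delta$ and with $M=\tau\E\|B_N\|\le C$. Also $|\Delta(z)-N^{-1}\sum_ih_i|\le\delta$. Thus
\begin{equation}\label{eq:pointwise}
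\|\Delta(z)\|_{L^r}\le CrN^{-1/2},\qquad r\ge2 .
\end{equation}

\emph{Step 2: all $z$.} We have $[\Delta]_\eta\le[W_{\boldsymbol\xi}]_\eta\big(N^{-1}\sum_iK(\xi^{(i)})^\eta+\E K^\eta\big)$. By \eqref{eq:regular} and the Cauchy--Schwarz inequality, $\E[\Delta]_\eta\le C\sqrt N$. Take an $\varepsilon$-net with $\varepsilon^\eta=e^{-t}/N$. Its cardinality $L$ satisfies $\log L\le C(t+\log N)$.

Apply Markov's inequality to \eqref{eq:pointwise} with $r=\log L+t+1$, and take a union bound. Outside an event of probability $Le^{-r}\le e^{-t}/2$, we get $|\Delta|\le CrN^{-1/2}$ on the net. Outside another event of probability $e^{-t}/2$, Markov's inequality gives $\varepsilon^\eta[\Delta]_\eta\le CN^{-1/2}$. This proves the tail bound, and integration gives the bound in mean.\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}

For a tensor $T$, let $|T|_1$ be the sum of the absolute values of its entries. The next lemma follows \cite{DZ,Koike}; we include its short proof.

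\begin{lemma}\label{lem:gauss}
Let $X_1,\dots,X_N$ be i.i.d.\ centered vectors in $[-b,b]^k$ with covariance $\Sigma$. Let $S=N^{-1/2}\sum_iX_i$ and $Z\sim\mathcal N(0,\Sigma)$. If $G\in C^4(\R^k)$ and $M_j=\sup|\nabla^jG|_1<\infty$ for $j=1,\dots,4$, then, with a universal $C$,
\[
|\E G(S)-\E G(Z)|\le C\Big(b^2M_2\sqrt{\log(2k)/N}+b^4M_4/N\Big).
\]
\end{lemma}

\begin{proof}
Let $e_i$ be independent multipliers with density proportional to $\sqrt{(3-e)/(1+e)}$ on $(-1,3)$. Integration by parts gives $\E[e\psi(e)]=\E[\mathsf s(e)\psi'(e)]$, where $\mathsf s(e)=(1+e)(3-e)/2\in[0,2]$. Taking $\psi=1,e,e^2$ shows that $\E e=0$ and $\E\mathsf s(e)=\E e^2=\E e^3=1$.

Thus $e_iX_i$ and $X_i$ have the same moments up to order three. Put $S'=N^{-1/2}\sum_ie_iX_i$. Replacing the summands one at a time and using Taylor's formula gives $|\E G(S)-\E G(S')|\le Cb^4M_4/N$.

Now take $Z$ independent of $S'$, and let $S_t=\sqrt t\,S'+\sqrt{1-t}\,Z$. Integration by parts in the $e_i$ and in $Z$ gives
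\[
\frac{\mathrm d}{\mathrm dt}\E G(S_t)=\frac12\E\Big\langle\nabla^2G(S_t),\ \frac1N\sum_i\mathsf s(e_i)X_iX_i^\top-\Sigma\Big\rangle .
\]
By \eqref{eq:max}, the right side is at most $Cb^2M_2\sqrt{\log(2k)/N}$ in absolute value.
\end{proof}

Given an $\varepsilon$-net $z_1,\dots,z_k$ of $\Z$, choose a continuous partition of unity $\chi_1,\dots,\chi_k$ with $\chi_j$ supported within distance $2\varepsilon$ of $z_j$. Put $\mathcal Iy=\sum_jy_j\chi_j$ for $y\in\R^k$, and $y(h)=(h(z_j))_j$. Then
\begin{equation}\label{eq:interp}
\|\mathcal Iy\|\le\max_j|y_j|,\qquad\|h-\mathcal Iy(h)\|\le(2\varepsilon)^{\alpha/2}\|h\|_* .
\end{equation}
Lemma~\ref{lem:gauss} applies to $S=y(B_N)$ and $Z=y(\fY)$, with $b=\|\phi\|$.

\begin{proof}[Proof of part (ii)]
The first inequality follows from part~(i), since $(1-\gamma)\SN$ is $1$-Lipschitz by \eqref{eq:lip}.

For the second, let $\Upsilon$ be $1$-Lipschitz on $C(\Z)$. Convolve $\Upsilon\circ\mathcal I$ with $\mathcal N(0,\beta^{-2}I_k)$, where $\beta=N^{1/4}$. This changes it by at most $k/\beta$ and produces a function with $M_j\le Ck^j\beta^{j-1}$. Lemma~\ref{lem:gauss}, \eqref{eq:regular}, and \eqref{eq:interp} give
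\[
\dW(B_N,\fY)\le C\big(\varepsilon^{\alpha/2}+k^4N^{-1/4}\big),\qquad k\le C\varepsilon^{-(n+m)}.
\]
The choice $\varepsilon=N^{-1/(32(n+m))}$ proves the claim with $c_0=\alpha/64$.
\end{proof}

\begin{proof}[Proof of part (iii)]
Take $\varepsilon=N^{-1/\eta}$ and $\beta=(N\log N)^{1/4}\ge1$. Let $\U_\varepsilon$ and $\mathcal E_\varepsilon$ be $\varepsilon$-nets of $\U$ and $\mathcal E$. All three nets have at most $N^C$ points.

For a finite vector $q$, let $\operatorname{smin}q=-\beta^{-1}\log\sum_ue^{-\beta q_u}$. Its gradient is a probability vector. Its higher derivatives are multiples of the cumulants of a random coordinate vector, so
\begin{equation}\label{eq:smin}
|\nabla^l\operatorname{smin}|_1\le C\beta^{l-1},\qquad1\le l\le4,
\end{equation}
regardless of the length of $q$. For $l\ge2$, summing $\nabla^l\operatorname{smin}$ over any one index gives zero.

For $y\in\R^k$, let $w_y\in C(\X)$ be the fixed point of the $\gamma$-contraction defined by
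\begin{equation}\label{eq:soft}
w_y(x)=\operatorname{smin}\big(q_y(x,u)\big)_{u\in\U_\varepsilon},\qquad q_y=\sqrt Ng+\mathcal Iy+\gamma\A w_y .
\end{equation}
Set $G_0(y)=-\operatorname{smin}\big(-(1-\gamma)\theta w_y(x)\big)_{(x,\theta)\in\mathcal E_\varepsilon}$.

\emph{Step 1: approximation.} Let $W=\SN(h)$. By \eqref{eq:regular}, the functions $W$ and $\sqrt Ng+h+\gamma\A W$ have $\eta$-H\"older seminorms at most $C(\sqrt N+\|h\|_*)$. Insert $W$ into \eqref{eq:soft} with $y=y(h)$. Smoothing the minimum, restricting it to $\U_\varepsilon$, and interpolating $h$ leave a residual of at most
\[
\delta(h)=C\big(\beta^{-1}\log N+N^{-1/2}+N^{-1}\|h\|_*\big).
\]
By \eqref{eq:residual}, $(1-\gamma)\|W-w_{y(h)}\|\le\delta(h)$. Since $(1-\gamma)\|W\|\le\|h\|$, discretizing and smoothing $\Gamma$ adds an error of the same order. Hence
\begin{equation}\label{eq:approx}
\big|(1-\gamma)\Gamma(\SN(h))-G_0(y(h))\big|\le C\delta(h).
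\end{equation}

\emph{Step 2: derivatives.} The right side of \eqref{eq:soft} is smooth in $(y,w)\in\R^k\times C(\X)$. Its derivative in $w$ is $\gamma\A_\sigma$, where $\sigma(\cdot\mid x)$ is the gradient of $\operatorname{smin}$. The implicit function theorem shows that $y\mapsto w_y$ is smooth. We claim that, for $j=1,\dots,4$ and all $x,x'$,
\begin{equation}\label{eq:derivs}
(1-\gamma)|\nabla^jw_y(x)|_1+|\nabla^jw_y(x)-\nabla^jw_y(x')|_1\le C\beta^{j-1}.
\end{equation}
Differentiating \eqref{eq:soft} gives $\nabla^jw_y=\gamma\A_\sigma\nabla^jw_y+T_j$, that is, $\nabla^jw_y=\mathcal R_\sigma T_j$. Pair this identity with an arbitrary tensor of signs and use \eqref{eq:tau}. This shows that \eqref{eq:derivs} follows from $\sup_x|T_j(x)|_1\le C\beta^{j-1}$.

For $j=1$, $T_1(x)$ is an average of the probability vectors $(\chi_i(x,u))_i$. For $j\ge2$, the chain rule writes $T_j(x)$ as a bounded number of terms of the form
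\[
\sum_{u_1,\dots,u_l}\partial_{u_1}\cdots\partial_{u_l}\operatorname{smin}\cdot\nabla^{j_1}q_y(x,u_1)\otimes\dots\otimes\nabla^{j_l}q_y(x,u_l),
\]
up to permutations of indices, with $l\ge2$, $j_i\ge1$, and $j_1+\dots+j_l=j$. By the zero-sum property, we may subtract $\nabla^{j_i}q_y(x,u_0)$ from the $i$th factor, for a fixed $u_0$. By induction on $j$, the resulting difference has norm at most $C\beta^{j_i-1}$. With \eqref{eq:smin}, each term has norm at most $C\beta^{l-1}\beta^{j-l}=C\beta^{j-1}$. This proves \eqref{eq:derivs}.

\emph{Step 3: comparison.} Mollify a $1$-Lipschitz $\Upsilon\colon\R\to\R$ at scale $1/\beta$ to obtain $\Upsilon_\beta$. Then $\|\Upsilon-\Upsilon_\beta\|\le C/\beta$ and $\|\Upsilon_\beta^{(l)}\|\le C\beta^{l-1}$ for $1\le l\le4$. By \eqref{eq:smin}, \eqref{eq:derivs}, and the chain rule, $G=\Upsilon_\beta\circ G_0$ has $M_j\le C\beta^{j-1}$. Lemma~\ref{lem:gauss}, \eqref{eq:approx}, and \eqref{eq:regular} yield
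\[
(1-\gamma)\dW\big(\Gamma(\SN(B_N)),\Gamma(\fZ_N)\big)\le C\Big(\frac{\log N}\beta+\beta\sqrt{\frac{\log N}N}+\frac{\beta^3}N\Big).
\]
Each term equals $(\log^3N/N)^{1/4}$. Since $\Gamma$ is $1$-Lipschitz, part~(i) completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

In both examples $\U=\{0\}$, $V=0$, and $g=0$. Below, $\zeta$ is a uniform random sign.

(i) Take $\X=[-1,1]$, $\xi=\zeta$, $F=\zeta$, and $f=x\zeta$. With $Z=N^{-1/2}\sum_i\zeta^{(i)}$, substitution shows that $\SN(B_N)(x)=xZ$ and $Y_N(x)=xZ+\gamma Z^2/((1-\gamma)\sqrt N)$.

(ii) Let $L\in[4N,8N)$ be a power of two, and let $\mathsf H$ be an $L\times L$ Hadamard matrix. Take $\X=\{x_1,\dots,x_L\}\subset\R^n$ of diameter at most one, with mutual distances at least $\varepsilon=4c_nN^{-1/n}$. Let $\xi=(\zeta,J)$, with $J$ uniform on $\{1,\dots,L\}$ and independent of $\zeta$. Put $F=x$ and $f(x_j,0,\xi)=\varepsilon\zeta\mathsf H_{jJ}$. Then $(1-\gamma)Y_N=B_N$ and $(1-\gamma)\fZ_N=\fY$.

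The norm $\Upsilon(W)=L^{-1/2}|\mathsf H^{-1}W|_1$ is at most $|\mathsf H^{-1}W|_2\le\|W\|$, so it is $1$-Lipschitz. We have $\Upsilon(B_N)\le\varepsilon\sqrt{N/L}\le\varepsilon/2$. On the other hand, $\mathsf H^{-1}\fY\sim\mathcal N(0,\varepsilon^2I_L/L)$, so $\E\Upsilon(\fY)=\varepsilon\sqrt{2/\pi}>3\varepsilon/4$.\qed

\section{Proofs for Section~\ref{sec:rates}}

Constants may now depend on the model, and $M$ denotes a function in $L^2(P)$ that may change from line to line.

For $h\in\mathbb S$, put $w=\mathcal Rh^\star$ and $\mathcal Dh=h+\gamma\A w-w$. The map $\mathcal D\colon\mathbb S\to C(\Z)$ is bounded and linear, and $\mathcal Dh$ vanishes on $\{g=0\}$. The residual of $w$ in the equation for $\SN(h)$ is $\min_u\{\sqrt Ng+\mathcal Dh\}\le0$. Monotonicity and \eqref{eq:residual} therefore give
\begin{equation}\label{eq:upper}
0\le\mathcal Rh^\star-\SN(h)\le\frac{\Theta_N(h)}{1-\gamma},\qquad\Theta_N(h)=\sup_{\Z}\big\{|\mathcal Dh|-\sqrt Ng\big\}.
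\end{equation}
Inserting $\SN(h)\le w$ into the equation for $\SN(h)$ also gives, for every $(x,u)$,
\begin{equation}\label{eq:lowerbd}
\mathcal Rh^\star(x)-\SN(h)(x)\ge\big[-\mathcal Dh(x,u)-\sqrt Ng(x,u)\big]_+ .
\end{equation}

\begin{lemma}\label{lem:peel}
Let $\varphi$ satisfy the hypotheses of Lemma~\ref{lem:chain} for some exponent, and let $H=N^{-1/2}\sum_i\varphi(\cdot,\xi^{(i)})$. If $|\varphi(z,\xi)|\le M(\xi)g(z)^s$ with $0<s\le1/2$, then
\[
\E\sup_{\Z}\big\{|H|-\tfrac12\sqrt Ng\big\}=O\big(N^{-s/(2-2s)}\log N\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chain} and the H\"older continuity of $g$, we may restrict the supremum to a net with at most $N^C$ points, at an expected cost of $O(N^{-1/2})$. Where $g=0$, we have $H=0$. Let $\Lambda$ be the maximum of $|H|/g^s$ over the other points of the net. By \eqref{eq:max}, $\E\Lambda^2\le C\log N$. Finally,
\[
\sup_{r\ge0}\big\{\Lambda r^s-\tfrac12\sqrt Nr\big\}\le C\Lambda^{1/(1-s)}N^{-s/(2-2s)},
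\]
and $\Lambda^{1/(1-s)}\le1+\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Put $\psi_\xi=\mathcal R\phi^\star(\cdot,\xi)$. These functions are uniformly bounded and centered, and $G_N=N^{-1/2}\sum_i\psi_{\xi^{(i)}}$. The mean CLT \cite{Gold} says that a normalized sum of $N$ i.i.d.\ centered variables $X_i$ is within Wasserstein distance $\E|X_1|^3/(\sqrt N\,\E X_1^2)$ of its normal limit. Hence $\dW(G_N(x),\fG(x))=O(N^{-1/2})$, uniformly in $x$.

Since $G_N-\SN(B_N)\ge0$ and $\E G_N=0$, Theorem~\ref{thm:main}(i) gives
\[
\E|Y_N(x)-G_N(x)|=-\E Y_N(x)+O(N^{-1/2}\log N).
\]
This proves the upper bound in \eqref{eq:bias}. The lower bound follows by comparing means. For \eqref{eq:functional}, note that $h\mapsto\mathcal Rh^\star$ is $(1-\gamma)^{-1}$-Lipschitz on $\mathbb S$, and that real Lipschitz functions extend from $\mathbb S$ to $C(\Z)$ with the same constant. The same estimates and \eqref{eq:upper} give
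\[
\rho_N\le C\,\E\Theta_N(B_N)+O(N^{-1/2}\log N),
\]
so it remains to bound $\E\Theta_N(B_N)$.

(i) The functionals $\Theta_N$ are uniformly Lipschitz and vanish at zero. By compactness of $\Z$, they decrease to zero pointwise on $\mathbb S$. For fixed $N_0$, Theorem~\ref{thm:main}(ii) gives $\limsup_N\E\Theta_N(B_N)\le\E\Theta_{N_0}(\fY)$. Let $N_0\to\infty$ and use dominated convergence.

(ii) Put $s=a/p<1$, so that $\gamma=s^\kappa$. The function $g$ is $a$-H\"older, so $g(x,u')\le C|x-x'|^a$ for $u'\in\U^\star(x')$. Apply Assumption~\ref{ass:3} at $(x,u')$ and then Assumption~\ref{ass:1}. This gives
\begin{equation}\label{eq:loop}
|f^\star(x,\xi)-f^\star(x',\xi)|+|F^\star(x,\xi)-F^\star(x',\xi)|\le M(\xi)|x-x'|^s .
\end{equation}
Hence $[\phi^\star(\cdot,\xi)]_{as}\le M(\xi)$, and Lemma~\ref{lem:chain} gives $\E(\|B_N^\star\|+[B_N^\star]_b)^2\le C$ with $b=as/2$. Decompose
\[
\mathcal DB_N(z)=\big\{B_N(z)-B_N^\star(x)\big\}+\gamma\big\{\A G_N(z)-\cL G_N(x)\big\},
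\]
and assign half of the penalty $\sqrt Ng$ to each term. Assumption~\ref{ass:3} gives
\begin{equation}\label{eq:phigap}
|\phi(z,\xi)-\phi^\star(x,\xi)|\le M(\xi)g(z)^{a/p}.
\end{equation}
By Lemma~\ref{lem:peel} with exponent $\min\{s,1/2\}$, the first term contributes at most a negative power of $N$.

For the second term, start two closed-loop paths at $x_0=F(z,\xi_0)$ and $x_0'=F^\star(x,\xi_0)$. Drive them by the same noise, independent of the sample. Let $d_t=\E|x_t-x_t'|$. Assumption~\ref{ass:3} gives $d_0\le Cg(z)^{1/p}$, and \eqref{eq:loop} with Jensen's inequality gives $d_{t+1}\le Cd_t^s$. Since $\sum_ts^t<\infty$, we get $d_t\le Cg(z)^{s^t/p}$ with $C$ independent of $t$. Expanding $\mathcal R$ in its series yields
\[
|\A G_N(z)-\cL G_N(x)|\le C[B_N^\star]_b\sum_{t\ge0}\gamma^tg(z)^{bs^t/p}.
\]
For $N\ge3$, let $T$ be the integer with
\begin{equation}\label{eq:T}
s^{T+1}\log N<1\le s^T\log N,\qquad\text{so that}\qquad\gamma^{T+1}<(\log N)^{-\kappa}\le\gamma^T .
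\end{equation}
If $g(z)\le N^{-1/4}$, split the last sum at $t=T$. It is at most
\[
\gamma^T\Big(\frac1{1-\gamma}+\sum_{j\ge1}\gamma^{-j}e^{-bs^{-j}/(4p)}\Big)\le C(\log N)^{-\kappa}.
\]
If $g(z)>N^{-1/4}$, the second term less its share of the penalty is at most $2\|G_N\|-\frac12N^{1/4}\le2\|G_N\|^2N^{-1/4}$. Taking expectations proves (ii).

(iii) We have $[\cL W]_a\le\E K_\star^a\,[W]_a$. If $\gamma\E K_\star^a<1$, then $[\mathcal RW]_a\le C[W]_a$. It follows first that $V=\mathcal R\bar f^\star$ is $a$-H\"older, and then that $[\psi_\xi]_a\le M(\xi)$. The process $\mathcal DB_N$ is the normalized sum associated with
\[
\varphi(z,\xi)=\phi(z,\xi)-\phi^\star(x,\xi)+\gamma\big(\A\psi_\xi(z)-\cL\psi_\xi(x)\big).
\]
This function is $a$-H\"older in $z$ with a square integrable constant. By Assumption~\ref{ass:3} and \eqref{eq:phigap}, it is bounded by $M(\xi)g(z)^{a/p}$. Since $g$ is bounded, Lemma~\ref{lem:peel} applies with $s=\min\{a/p,1/2\}$.

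If $\gamma\E K_\star^a=1$, then $\gamma\E K_\star^{a'}\le\gamma^{1-a'/a}<1$ for every $a'\in(0,a)$. Apply the previous case and let $a'\uparrow a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta$ be a uniform sign and $Z=N^{-1/2}\sum_i\zeta^{(i)}$. Since $\E Z^2=1$ and $\E Z^4\le3$, we have $\E[-Z]_+\ge1/(2\sqrt3)\ge1/4$. Suppose that $\mathcal DB_N(x_0,u)=\theta Z+Z'$, where $\theta\ge0$ and $Z'$ is centered and independent of $Z$. Then \eqref{eq:lowerbd} and Jensen's inequality give
\begin{equation}\label{eq:test}
-\E\SN(B_N)(x_0)\ge\theta/4-\sqrt Ng(x_0,u).
\end{equation}
In each example below, $\U=[0,1]$, the state $x_0$ is the origin, and $\operatorname{Var}\fG(x_0)\ge(1-\gamma)^{-2}$. In (i) and (iii), the dynamics are deterministic, so $Y_N=\SN(B_N)$.

(i) Put $u_N=4(\varepsilon_N+N^{-1/2})$ and $\chi(u)=\inf_N\{1/N+[u-u_N]_+\}$. This function is $1$-Lipschitz and vanishes on $\U$ only at zero. Take $\X=\{0\}$ and $f=\chi(u)+\zeta(1+u)$. Then $g=\chi$ and $\mathcal DB_N(0,u)=uZ$. Use \eqref{eq:test} at $u=u_N$, where $\chi(u_N)\le1/N$.

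(ii) Put $s=a/p$ and $\lambda=(2/\gamma)^{1/a}$. The state is $(x,y)\in[0,1]^2$. The noise is $(\zeta,\omega)$, with $\omega$ uniform on $\{0,1\}$ and independent of $\zeta$. Define the Lipschitz maps
\[
F=\big(u,\ \omega\min\{1,\lambda y\}+(1-\omega)|x-u^{1/s}|\big),\qquad f=[y^a-\gamma/2]_++\zeta(1+x).
\]
For $W(x,y)=y^a$, direct computation gives $\bar f+\gamma\A W=y^a+\frac\gamma2|x-u^{1/s}|^a$. Hence
\[
V(x,y)=y^a,\qquad g=\tfrac\gamma2|x-u^{1/s}|^a,
\]
and the unique optimal control is $u=x^s$. We have $|u-x^s|^{1/s}\le|u^{1/s}-x|\le1$. Therefore both $|u-x^s|$ and $|u^{1/s}-x|$ are at most $(2g/\gamma)^{1/p}$, and Assumption~\ref{ass:3} holds.

The process $B_N$ is $(1+x)Z$ plus a deterministic function times $\sum_i(\omega^{(i)}-\frac12)$. Under the optimal policy, the first coordinate evolves by $x\mapsto x^s$. So the coefficient of $Z$ in $G_N(x,y)$ is $\sum_t\gamma^t(1+x^{s^t})$, and \eqref{eq:test} holds with
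\[
\theta=\sum_{t\ge0}\gamma^{t+1}u^{s^t},\qquad g(x_0,u)=\tfrac\gamma2u^p .
\]
Take $u=N^{-1/p}$, so that $\sqrt Ng(x_0,u)\le N^{-1/2}$. With $T$ as in \eqref{eq:T}, the term $t=T+1$ gives $\theta\ge e^{-1}\gamma^2(\log N)^{-\kappa}$. By Theorem~\ref{thm:main}(i), replacing $\SN(B_N)$ by $Y_N$ costs only $O(N^{-1/2}\log N)$.

(iii) Put $\lambda=\gamma^{-1/a}$, and take $\X=[0,1]$,
\[
F=u,\qquad f=|u-\min\{1,\lambda x\}|^p+\zeta\big(1+[x^a-\gamma]_+\big).
\]
Then $V=0$, $g=|u-\min\{1,\lambda x\}|^p$, and $F^\star=\min\{1,\lambda x\}$. Assumption~\ref{ass:3} holds, and $K_\star=\lambda$ satisfies $\gamma K_\star^a=1$. Substitution shows that $G_N(x)=(x^a+(1-\gamma)^{-1})Z$, so $\mathcal DB_N(0,u)=\gamma u^aZ$. Choose $u$ with $u^{p-a}=\gamma/(8\sqrt N)$. Then \eqref{eq:test} gives the lower bound $\gamma u^a/8=c_1N^{-a/(2(p-a))}$. Since $p\ge2a$, this exponent equals $s/(2-2s)$.
\end{proof}

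\section{Proof for Section~\ref{sec:vanishing}}

\begin{proof}[Proof of Theorem~\ref{thm:vanishing}]
Put $v_\gamma=V_\gamma-V_\gamma(x_0)$ and $\tau=4t_0$. By \eqref{eq:lip}, $\|v_\gamma\|\le\tau\|f\|$. The DP equation at $\gamma'$ shows that $v_{\gamma'}$ differs from $\J_\gamma(\bar f+(\gamma'-\gamma)\A v_{\gamma'})$ by a constant. By \eqref{eq:lip} again,
\[
\|v_{\gamma'}-v_\gamma\|\le\tau^2\|f\|\,|\gamma'-\gamma| .
\]
Hence the limit $v$ exists. The functions $g_\gamma$ and $\phi_\gamma$ depend on $V_\gamma$ only through $v_\gamma$. They converge uniformly to
\[
g_1=\bar f+\A v-\min_u\{\bar f+\A v\},\qquad\phi_1=f+v(F)-\bar f-\A v .
\]
Define $\mathbb S$ using $g_1$, and form $B_N$ and $\SN$ with $\gamma=\gamma_N$.

By \eqref{eq:regular}, the sequence $(B_N)$ is tight in $C(\Z)$. By the Lindeberg CLT, it converges in distribution to the centered Gaussian process $\fY_1$ with the covariance of $\phi_1$. The normalized sums of $\phi_1$ have the same limit and lie in $\mathbb S$, so $\fY_1\in\mathbb S$ almost surely.

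By Theorem~\ref{thm:main}(i), it suffices to find the limit of $(1-\gamma_N)\SN(B_N)$. The maps $(1-\gamma_N)\SN$ are $1$-Lipschitz. By the extended continuous mapping theorem \cite[Theorem~1.11.1]{VW}, it is enough to prove that
\begin{equation}\label{eq:average}
(1-\gamma_N)\SN(h)\to\bar h\coloneqq\int h^\star\,\mathrm d\mu\quad\text{uniformly on $\X$, for each }h\in\mathbb S .
\end{equation}
The limit $\int\fY_1^\star\,\mathrm d\mu$ then has the stated variance.

Assumption~\ref{ass:4} implies that $\cL$ has a unique invariant law $\mu$ and that $w=\sum_{t\ge0}(\cL^th^\star-\bar h)$ converges in $C(\X)$. The continuous function $k=h+\A w-w-\bar h$ vanishes on $\{g_1=0\}$. The residual of $w+\bar h/(1-\gamma_N)$ in the equation for $\SN(h)$ is
\[
\min_u\big\{\sqrt Ng_{\gamma_N}+k-(1-\gamma_N)\A w\big\}.
\]
Given $\varepsilon>0$, choose $\delta>0$ such that $|k|\le\varepsilon$ on $\{g_1\le2\delta\}$. For large $N$, this set contains $\{g_{\gamma_N}\le\delta\}$, and the expression in braces is positive outside the latter set. Since $\min_ug_{\gamma_N}=0$, the residual has sup norm at most $\varepsilon+o(1)$. Now \eqref{eq:residual} gives \eqref{eq:average}.
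\end{proof}

\end{document}
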